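\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem*{informal}{Contributions and Main Results (Informal)}

\newcommand{\real}{\mathbb{R}}
\newcommand{\df}{\mathrm{d}}
\newcommand{\defeq}{\triangleq}
\newcommand{\dotprod}[1]{\left\langle #1\right\rangle}
\newcommand{\vnorm}[1]{\left\| #1\right\|}
\newcommand{\Klv}{\mathcal{K}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\ee}{\mathbf{e}}
\renewcommand{\gg}{\mathbf{g}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\pp}{\mathbf{p}}
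\newcommand{\qq}{\mathbf{q}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\JJ}{\mathbf{J}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\eye}{\mathbf{I}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Lg}{L_{\gg}}
\newcommand{\LH}{L_{\HH}}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{What the Hessian can hide from the gradient: rigidity of the
$\gg$-relevant spectrum and the sharp depth of curvature detection by MINRES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
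A Krylov solver started at the gradient sees only those eigenvalues of the Hessian
whose eigenspaces are not orthogonal to the gradient. Liu and Roosta call them
$\gg$-relevant, and analyze Newton-MR under assumptions on this part of the spectrum.
At a single point, the other eigenvalues are arbitrary. We ask whether they can stay
hidden on all of $\real^d$, and show that the extreme ones cannot. A function with a
locally Lipschitz Hessian is convex, or has an $L$-Lipschitz gradient, exactly when its
$\gg$-relevant eigenvalues are everywhere nonnegative, or everywhere in $[-L,L]$. We then
determine how many MINRES iterations it takes to expose non-convexity at some point. If
the Hessian is $\LH$-Lipschitz and its least eigenvalue at $\xx_0$ is $-\mu<0$, the
worst-case number is of order $\sqrt{\Gamma}\log\Gamma$ for large
$\Gamma=\LH\|\nabla f(\xx_0)\|/\mu^2$. The upper bound involves neither the dimension
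nor the norm of the Hessian. When these are also prescribed, we give matching bounds in
all three parameters.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Large instances of the problem
\begin{equation*}
	\min_{\xx\in\real^d} f(\xx),
\end{equation*}
with $f$ smooth and possibly non-convex, are often solved by Newton-type methods that
access the Hessian $\HH=\nabla^2f(\xx)$ only through the Krylov subspaces generated by
the gradient $\gg=\nabla f(\xx)$. Examples are Newton-CG \cite{royer2020} and the
Newton-MR method of Liu and Roosta \cite{liu2022newton}. The inner solver of the latter,
MINRES \cite{paige1975}, reports a direction of nonpositive curvature (NPC) as soon as
the Krylov subspace contains one \cite{liu2022minres}.

Such a solver is blind to every eigenspace of $\HH$ that is orthogonal to $\gg$. For
this reason, the analysis in \cite{liu2022newton} is built on the remaining,
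\emph{$\gg$-relevant}, eigenvalues. Blindness appears there as an advantage, since
Lipschitz continuity of the gradient is replaced by a bound on the $\gg$-relevant
eigenvalues at every point \cite[Assumption 1]{liu2022newton}. It also appears as an
obstacle, since MINRES certifies $\HH\succeq\zero$ only under the hypothesis that all
eigenvalues are $\gg$-relevant \cite[Theorem 2]{liu2022newton}.

Both views treat $(\HH,\gg)$ as an arbitrary pair, which at one point it is. As $\xx$
varies, however, $\HH$ is the derivative of $\gg$. This leads to the question we study:
\emph{what can the Hessian hide from the gradient at all points at once, and for how
many Krylov iterations?} Locally, it can hide a great deal. Away from the origin, the
function $-\|\xx\|$ has $d-1$ negative Hessian eigenvalues, and its only $\gg$-relevant
eigenvalue is zero. We show that the global answer is very different.

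\begin{informal}\hfill
\begin{enumerate}[label={\bfseries(\arabic*)}]
	\item The $\gg$-relevant spectrum is rigid whenever the Hessian is locally Lipschitz.
	\begin{enumerate}[label={\bfseries(1.\roman*)}]
		\item If the $\gg$-relevant eigenvalues lie in a closed interval at every point,
		then so do all eigenvalues, once directions along which $f$ is constant are
		discarded (Theorems \ref{thm:local} and \ref{thm:range}). In particular,
		$\gg$-relevant boundedness is equivalent to Lipschitz continuity of the gradient,
		with the same constant. Gaps in the $\gg$-relevant spectrum are not inherited in
		this way (Example \ref{ex:gap}).
		\item Among functions with a nonempty bounded set of minimizers, the Krylov subspace
		regularity property \cite[Assumption 3]{liu2022newton} is equivalent to strong
		convexity (Theorem \ref{thm:regularity}).
	\end{enumerate}
	\item With an $\LH$-Lipschitz Hessian, the rigidity of convexity has a sharp
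	quantitative form.
	\begin{enumerate}[label={\bfseries(2.\roman*)}]
		\item With $\kappa$ and $\Gamma$ as in Table \ref{table:comparison}, the number of
		MINRES iterations needed to expose non-convexity at some point has worst-case order
		$\min\{d,\sqrt{\min\{\kappa,\Gamma\}}\,\log\Gamma\}$ for $\kappa\ge4$ and large
		$\Gamma$ (Theorems \ref{thm:upper} and \ref{thm:lower}).
		\item If $t$ iterations find no negative curvature at any point, then
		\[
		\lambda_{\min}(\HH(\xx))\ \ge\ -\,\mathcal{O}\!\left(\frac{\log t}{t}\right)
		\sqrt{\LH\vnorm{\gg(\xx)}}\qquad\text{for all }\xx .
		\]
		The rate $\log t/t$ is optimal, including the logarithm (Corollary \ref{cor:rate}).
	\end{enumerate}
\end{enumerate}
\end{informal}

\begin{table}[htbp]
\centering\small
\begin{tabular}{lllll}
\toprule
Result & Starting vector & Point & Alignment assumed & Iterations\\
\midrule
\cite{kuczynski1992,royer2020} & random & $\xx_0$ & none & $\mathcal O(\sqrt\kappa\log d)$\\
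\cite[Corollary 2]{liu2022newton} & gradient & $\xx_0$ & $\nu>0$ &
$\mathcal O(\sqrt\kappa\log(2\kappa/\nu))$\\
Theorem \ref{thm:upper} & gradient & some point & none &
$\mathcal O(\sqrt{\min\{\kappa,1+\Gamma\}}\log(2+\Gamma))$\\
\bottomrule
\end{tabular}
\caption{Krylov iterations that suffice to find an NPC direction when
$\lambda_{\min}(\HH(\xx_0))=-\mu<0$. Here $\kappa=\sup_{\xx}\|\HH(\xx)\|/\mu$,
$\Gamma=\LH\|\gg(\xx_0)\|/\mu^2$, and $\nu$ is the fraction of $\|\gg(\xx_0)\|^2$ in the
eigenspace of $-\mu$. The first row is probabilistic. In the last row the point cannot be
prescribed, because $\nu$ may vanish.}
\label{table:comparison}
\end{table}

After fixing notation and reviewing earlier work, we prove the exact rigidity results in
Section \ref{sec:rigidity}. Section \ref{sec:depth} contains the matching bounds on the
number of iterations, and Section \ref{sec:conc} concludes. Two standard analytic tools
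are proved in Appendix \ref{sec:tools}.

\subsubsection*{Notation and Definitions}

Norms are Euclidean for vectors and spectral for matrices. We write
$\gg(\xx)\defeq\nabla f(\xx)$, $\HH(\xx)\defeq\nabla^2f(\xx)$, and
\[
\Klv_t(\xx)\defeq\Span\{\gg(\xx),\HH(\xx)\gg(\xx),\ldots,\HH(\xx)^{t-1}\gg(\xx)\}.
\]
Scalar functions act on symmetric matrices through the spectral theorem. A vector
$\pp\ne\zero$ is an \emph{NPC direction} at $\xx$ if $\dotprod{\pp,\HH(\xx)\pp}\le0$, and
has \emph{negative curvature} if the inequality is strict.

\begin{definition}[{$\gg$-Relevant Eigenvalues \cite[Definition 4]{liu2022newton}}]
Let $\Theta(\xx)$ be the set of eigenvalues of $\HH(\xx)$. The subset $\Psi(\xx)$ of
\emph{$\gg$-relevant} eigenvalues consists of those whose eigenspace is not orthogonal to
$\gg(\xx)$. We call the others \emph{hidden}.
\end{definition}

Equivalently, $\Psi(\xx)$ is the spectrum of $\HH(\xx)$ on the invariant subspace
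$\Klv_d(\xx)$. It is empty at critical points.

\begin{definition}[Detection Depth]
The \emph{detection depth} $t^\star(f)$ is the least $t$ such that, for some
$\xx\in\real^d$, the subspace $\Klv_t(\xx)$ contains a direction of negative curvature.
If there is no such $t$, then $t^\star(f)=\infty$.
\end{definition}

In exact arithmetic and without an inexactness test, MINRES reports an NPC direction at
the first $t$ for which $\Klv_t(\xx)$ contains one \cite[Theorem 3.3]{liu2022minres}.
This is the only property of MINRES that we use. Throughout, we make the following
assumption.

\begin{assumption}
\label{assmpt:blanket}
The function $f:\real^d\to\real$ is twice differentiable, and $\HH$ is locally Lipschitz.
\end{assumption}

\subsubsection*{Curvature Detection and Rigidity in Earlier Work}

A gradient orthogonal to the leftmost eigenspace is familiar from the ``hard case'' of
trust-region methods \cite{more1983}. Complexity analyses such as
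\cite{royer2020,liu2022newton} avoid it by restarting from a random vector and applying
the bounds of \cite{kuczynski1992}. The saddle avoidance result for MINRES in
\cite{zeng2026} assumes an NPC-detectability condition. Smoothness assumptions that
involve only the action of $\HH$ on $\gg$ are used in \cite{smee2025}. To our knowledge,
what the $\gg$-relevant spectra at all points imply about the full spectrum has not been
studied.

The closest precedents are geometric. The case $\dim\Klv_d(\xx)\le1$, in which $\gg$ is
an eigenvector of $\HH$, is locally that of transnormal functions \cite{wang1987}. It
includes the eikonal equation $\|\gg\|=1$, whose smooth entire solutions are affine; see
\cite{caffarelli2010}. The classical explanation is that gradient lines are straight, and
a nonzero curvature blows up along them at a focal point. The cylinder theorem
\cite{hartman1959} is of the same nature. We borrow this idea of blow-up in Section
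\ref{sec:rigidity}. In our setting gradient lines need not be straight, and their role is
taken by the curves on which $\xx-\gg(\xx)/\lambda$ is constant as $\lambda$ varies. In
Section \ref{sec:strong} we also use two known facts about the Polyak--\L{}ojasiewicz (PL)
inequality: the minimizers form a manifold \cite{rebjock2023}, and this manifold is a point
if it is compact (see \cite[Corollary 1.4]{boumal2026}, where an independent proof by Ben
Nejma is credited).

\section{The $\gg$-Relevant Spectrum: Rigidity}
\label{sec:rigidity}

Eigenvectors may vary discontinuously, so we work with matrix functions instead. Define
\begin{equation*}
\psi(s)\defeq\begin{cases}4+1/s,& s\le-\frac12,\\ 1/(1+s),& s\ge-\frac12,\end{cases}
\qquad\qquad
\varphi(s)\defeq\begin{cases}1,& s\le0,\\ 1-2s^2,&0\le s\le\frac12,\\
2(1-s)^2,&\frac12\le s\le1,\\ 0,& s\ge1.\end{cases}
\end{equation*}
Thus $\psi$ is a positive, bounded extension of a resolvent, and $\varphi$ is a
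nonincreasing cutoff. By Lemma \ref{lemma:OL}, symmetric matrices of any size satisfy
\begin{equation}
\label{eq:OL}
\vnorm{\psi(\bA)-\psi(\BB)}\le4\vnorm{\bA-\BB},\qquad
\vnorm{\varphi(\bA)-\varphi(\BB)}\le2\vnorm{\bA-\BB}.
\end{equation}

\subsection{Transport of Hidden Eigenvalues}

Let $\Omega\subseteq\real^d$ be open, and suppose that $\Psi(\xx)\subset[a,\infty)$ for
all $\xx\in\Omega$. For $\lambda<a$, set
\[
\ww(\xx,\lambda)\defeq\frac1{2(a-\lambda)}\,
\psi\!\left(\frac{\HH(\xx)-\lambda\eye}{2(a-\lambda)}-\eye\right)\gg(\xx).
\]
This map is locally Lipschitz by \eqref{eq:OL}. The scalar function applied to $\HH(\xx)$
is positive, and equals $1/(s-\lambda)$ for $s\ge a$. Hence, on $\Omega$,
\begin{equation}
\label{eq:w}
(\HH-\lambda\eye)\ww=\gg,\qquad\text{and}\qquad
\dotprod{\gg,\ww}>0\ \text{ if }\gg\ne\zero .
\end{equation}

\begin{lemma}
\label{lemma:transport}
In this setting, let $\xx_0\in\Omega$ and let $\lambda_0\in\Theta(\xx_0)$ be nonzero and
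less than $a$. Let $\xx(\lambda)$ be the maximal solution of
\begin{equation}
\label{eq:ode}
\frac{\df\xx}{\df\lambda}=\frac{\ww(\xx,\lambda)}{\lambda},\qquad\xx(\lambda_0)=\xx_0,
\end{equation}
subject to $\xx\in\Omega$, $\lambda<a$ and $\lambda\neq0$. On its interval of existence,
$\xx(\lambda)-\gg(\xx(\lambda))/\lambda$ is constant, and
$\lambda\in\Theta(\xx(\lambda))$.
\end{lemma}
\begin{proof}
Put $G_\lambda(\xx)\defeq\xx-\gg(\xx)/\lambda$. Along any solution of the differential
equation, \eqref{eq:w} gives
\[
\frac{\df}{\df\lambda}G_\lambda(\xx(\lambda))
=\frac{\gg-(\HH-\lambda\eye)\ww}{\lambda^2}=\zero .
\]
Let $\uu$ be a unit eigenvector of $\HH(\xx_0)$ for $\lambda_0$, and let $\zz_r$ be the
solution with $\zz_r(\lambda_0)=\xx_0+r\uu$. Fix $\lambda$ in the interval of existence.
For small $r>0$, the solution $\zz_r$ exists up to $\lambda$. Gr\"onwall's inequality,
applied in both directions, gives $r/C\le\|\zz_r(\lambda)-\xx(\lambda)\|\le Cr$ with $C$
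independent of $r$. On the other hand,
\[
G_\lambda(\zz_r(\lambda))-G_\lambda(\xx(\lambda))
=G_{\lambda_0}(\xx_0+r\uu)-G_{\lambda_0}(\xx_0)=o(r).
\]
So the Jacobian of $G_\lambda$ at $\xx(\lambda)$, which is
$\eye-\HH(\xx(\lambda))/\lambda$, is singular.
\end{proof}

\subsection{Convexity and Smoothness}

By Lemma \ref{lemma:transport}, a negative eigenvalue below the $\gg$-relevant spectrum
can be made ever more negative. We now show that this happens within a bounded set, which
is impossible.

\begin{theorem}[Localization of Hidden Curvature]
\label{thm:local}
Let $\lambda_0\in\Theta(\xx_0)$ be nonzero, and let $\mathcal B$ be the closed ball with
center $\yy\defeq\xx_0-\gg(\xx_0)/\lambda_0$ and radius $\|\gg(\xx_0)\|/|\lambda_0|$. For
every $\varepsilon>0$, there are a point $\xx$ with $\dist(\xx,\mathcal B)<\varepsilon$
and an eigenvalue $\lambda\in\Psi(\xx)$ with $\lambda/\lambda_0>1-\varepsilon$.
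\end{theorem}
\begin{proof}
Replacing $f$ by $-f$ if necessary, let $\lambda_0<0$. If the claim fails, then Lemma
\ref{lemma:transport} applies on the open $\varepsilon$-neighborhood of $\mathcal B$ with
$a=(1-\varepsilon)\lambda_0$. Along the solution, $\xx-\yy=\gg/\lambda$, so
\[
\frac{\df}{\df\lambda}\frac{\vnorm{\xx(\lambda)-\yy}^2}{2}
=\frac{\dotprod{\gg,\ww}}{\lambda^2}\ge0 .
\]
As $\lambda$ decreases from $\lambda_0$, the solution therefore stays in the compact set
$\mathcal B$, and so exists for all $\lambda\le\lambda_0$. Each such $\lambda$ is an
eigenvalue of $\HH$ at a point of $\mathcal B$. This contradicts the boundedness of $\HH$
on $\mathcal B$.
\end{proof}

Letting $\varepsilon\to0$ gives the following characterizations.

\begin{corollary}
\label{cor:convex}
\hfill
\begin{enumerate}[label={\bfseries(\roman*)}]
	\item The function $f$ is convex if and only if $\Psi(\xx)\subset[0,\infty)$ for all
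	$\xx$, that is, $t^\star(f)=\infty$.
	\item The gradient is $\Lg$-Lipschitz if and only if $\Psi(\xx)\subset[-\Lg,\Lg]$ for
	all $\xx$.
\end{enumerate}
\end{corollary}

The second condition in (ii) is \cite[Assumption 1]{liu2022newton}. Since that paper also
assumes a Lipschitz Hessian, this condition defines the same class of functions as the
usual one.

\begin{example}
The ball $\mathcal B$ lies within distance $2\|\gg(\xx_0)\|/|\lambda_0|$ of $\xx_0$, and
this is sharp up to the factor $2$. Let $d\ge2$, and let $f$ be smooth with
$f(\xx)=-\|\xx\|$ for $\|\xx\|\ge1$. If $\|\xx_0\|=R>1$, then $\lambda_0=-1/R$ is an
eigenvalue and $\|\gg(\xx_0)\|/|\lambda_0|=R$. Yet $\Psi(\xx)=\{0\}$ at all points within
distance $R-1$ of $\xx_0$.
\end{example}

\subsection{Strong Convexity and Krylov Subspace Regularity}
\label{sec:strong}

A positive lower bound cannot be reduced to Corollary \ref{cor:convex} by subtracting a
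quadratic, because doing so changes the Krylov subspaces. Instead, we combine Lemma
\ref{lemma:transport} with the structure of the set of minimizers. The next lemma follows
standard lines for PL functions \cite{rebjock2023,boumal2026}.

\begin{lemma}
\label{lemma:PL}
Suppose that, for some $\sigma>0$,
\begin{equation}
\label{eq:rayleigh}
\dotprod{\gg(\xx),\HH(\xx)\gg(\xx)}\ge\sigma\vnorm{\gg(\xx)}^2\qquad\text{for all }\xx .
\end{equation}
Then the set $\mathcal M$ of critical points is a nonempty, contractible $C^1$ submanifold
without boundary. Its dimension is $\dim\Null(\HH(\bar\xx))$ for any
$\bar\xx\in\mathcal M$. On $\mathcal M$, the function takes its minimum value $f^\star$,
and
\begin{equation}
\label{eq:PL}
\frac\sigma2\dist(\xx,\mathcal M)^2\le f(\xx)-f^\star\le
\frac{\vnorm{\gg(\xx)}^2}{2\sigma}\qquad\text{for all }\xx .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:rayleigh}, in time $s$ the flow $\dot\xx=-\gg(\xx)$ reduces $\|\gg\|$ at
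least by the factor $e^{-\sigma s}$. The flow thus converges, locally uniformly in the
initial point, to a continuous retraction $\pi:\real^d\to\mathcal M$ with
\[
\vnorm{\xx-\pi(\xx)}\le\vnorm{\gg(\xx)}/\sigma,\qquad
0\le f(\xx)-f(\pi(\xx))\le\vnorm{\gg(\xx)}^2/(2\sigma).
\]
As a retract of $\real^d$, the set $\mathcal M$ is contractible.

Let $\bar\xx\in\mathcal M$, and let $\QQ$ be the orthogonal projector onto the range of
$\HH(\bar\xx)$. Near $\bar\xx$, the equation $\QQ\gg=\zero$ defines a $C^1$ manifold of
dimension $\dim\Null(\HH(\bar\xx))$. Since $(\eye-\QQ)\HH(\bar\xx)=\zero$, points
$\xx\to\bar\xx$ of this manifold satisfy
\[
\vnorm{\gg(\xx)}=\vnorm{(\eye-\QQ)\big(\gg(\xx)-\gg(\pi(\xx))\big)}
\le o(1)\vnorm{\xx-\pi(\xx)}\le o(1)\vnorm{\gg(\xx)} .
\]
So the manifold coincides with $\mathcal M$ near $\bar\xx$. It follows that $f$ is constant
on the connected manifold $\mathcal M$, that this constant is the minimum, and that the
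upper bound in \eqref{eq:PL} holds. That bound gives
$\frac{\df}{\df s}\sqrt{f-f^\star}\le-\sqrt{\sigma/2}\,\|\dot\xx\|$ along nonconstant
trajectories. Integration yields the lower bound.
\end{proof}

\begin{lemma}
\label{lemma:strong}
Suppose that \eqref{eq:rayleigh} holds, that $\mathcal M$ is bounded, and that
$\Psi(\xx)\subset[\sigma,\infty)$ whenever $\HH(\xx)\succ\zero$. Then
$\HH(\xx)\succeq\sigma\eye$ for all $\xx$.
\end{lemma}
\begin{proof}
A compact manifold without boundary has nonzero top homology modulo $2$, so it is
contractible only if it is a point. Hence $\mathcal M=\{\xx^\star\}$ and
$\HH(\xx^\star)\succ\zero$, and $f$ is coercive by \eqref{eq:PL}. We use Lemma
\ref{lemma:transport} with $\Omega=\{\xx\mid\HH(\xx)\succ\zero\}$ and $a=\sigma$. The
solution of \eqref{eq:ode} through $\xx^\star$ is constant. If $\HH(\xx^\star)$ had an
eigenvalue in $(0,\sigma)$, then every number in this interval would be an eigenvalue. So
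$\HH(\xx^\star)\succeq\sigma\eye$.

If the claim fails, then $\mathcal Z\defeq\{\xx\mid\lambda_{\min}(\HH(\xx))\le\lambda_0\}$
is nonempty for some $\lambda_0\in(0,\sigma)$. Let $\xx_0$ minimize $f$ over this closed
set. Since $\xx_0\ne\xx^\star$, we have $\gg(\xx_0)\ne\zero$, so $\xx_0$ is not an interior
point of $\mathcal Z$. Thus $\lambda_{\min}(\HH(\xx_0))=\lambda_0$ and $\xx_0\in\Omega$.
By Lemma \ref{lemma:transport}, $\xx(\lambda)\in\mathcal Z$ for $\lambda$ slightly below
$\lambda_0$. But $\frac{\df}{\df\lambda}f(\xx(\lambda))=\dotprod{\gg,\ww}/\lambda>0$ at
$\lambda_0$, which contradicts the choice of $\xx_0$.
\end{proof}

Let $\mathcal S\defeq\Span\{\gg(\xx)\mid\xx\in\real^d\}$. The function $f$ is constant
along $\mathcal S^\perp$, so $\HH$ vanishes on $\mathcal S^\perp$ and leaves $\mathcal S$
invariant. Apart from these trivial zero eigenvalues, nothing can hide outside the range
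of the $\gg$-relevant spectrum.

\begin{theorem}[Rigidity of the Spectral Range]
\label{thm:range}
Let $I\subseteq\real$ be a closed interval, possibly unbounded. Then $\Psi(\xx)\subset I$
for all $\xx$ if and only if, for all $\xx$, the spectrum of $\HH(\xx)$ on $\mathcal S$
lies in $I$.
\end{theorem}
\begin{proof}
The ``if'' part holds because $\Klv_d(\xx)\subseteq\mathcal S$. For the converse, we may
restrict $f$ to $\mathcal S$, and so assume $\mathcal S=\real^d$. By symmetry between $f$
and $-f$, it suffices to treat $I=[a,\infty)$. If $a\le0$, Theorem \ref{thm:local} gives
the result.

If $a>0$, then $f$ is convex by Corollary \ref{cor:convex}, and \eqref{eq:rayleigh} holds
with $\sigma=a$. The set $\mathcal M$ is closed and convex, and it is a submanifold without
boundary. It is therefore open and closed in its affine hull, and hence an affine
subspace. A convex function on $\real^d$ that is constant on a line is constant on all
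parallel lines, which $\mathcal S=\real^d$ excludes. So $\mathcal M$ is a point, and Lemma
\ref{lemma:strong} applies.
\end{proof}

The same tools identify the functions that satisfy a central hypothesis of the complexity
theory in \cite{liu2022newton}.

\begin{assumption}[{Krylov Subspace Regularity \cite[Assumption 3]{liu2022newton}}]
\label{assmpt:regularity}
For some $\sigma>0$ and all $\xx\in\real^d$ and $t\ge1$, either $\Klv_t(\xx)$ contains an
NPC direction, or $\dotprod{\pp,\HH(\xx)\pp}\ge\sigma\|\pp\|^2$ for all
$\pp\in\Klv_t(\xx)$.
\end{assumption}

\begin{theorem}[Regularity and Strong Convexity]
\label{thm:regularity}
Let $f$ be bounded below and satisfy Assumption \ref{assmpt:regularity}. Then $f$ attains
its minimum and satisfies \eqref{eq:PL}, so all its critical points are global minimizers.
If the set of minimizers is bounded, then $f$ is $\sigma$-strongly convex.
\end{theorem}
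\begin{proof}
Taking $t=1$ shows that $\dotprod{\gg,\HH\gg}/\|\gg\|^2$ never lies in $(0,\sigma)$.
Suppose it is nonpositive at a noncritical point $\xx$. The negative gradient flow from
$\xx$ exists for all positive times, since its length up to time $s$ is at most
$\sqrt{s(f(\xx)-\inf f)}$. By uniqueness, it meets no critical point. By continuity, the
quotient then stays nonpositive, so $\|\gg\|$ is nondecreasing along the flow and
$f\to-\infty$. This contradiction proves \eqref{eq:rayleigh}. At points with
$\HH\succ\zero$, taking $t=d$ gives $\Psi\subset[\sigma,\infty)$. Now apply Lemmas
\ref{lemma:PL} and \ref{lemma:strong}.
\end{proof}

\begin{remark}
Conversely, $\sigma$-strong convexity clearly implies Assumption \ref{assmpt:regularity}.
It is suggested in \cite{liu2022newton} that a compact sublevel set already implies it. By
Theorem \ref{thm:regularity}, the assumption as stated fails for \emph{every} non-convex
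function with a nonempty compact sublevel set. The complexity proofs in
\cite{liu2022newton} invoke it only at the iterates. Our result does not restrict that
weaker requirement, but its constant then depends on the run.
\end{remark}

The next example shows that boundedness is needed in Theorem \ref{thm:regularity}, and
that Theorem \ref{thm:range} fails for a union of two intervals.

\begin{example}
\label{ex:gap}
We construct a smooth non-convex $f\ge0$ on $\real^2$ that satisfies Assumption
\ref{assmpt:regularity} with $\sigma=1/2$. It has no $\gg$-relevant eigenvalue in
$(0,1/2)$ at any point, although every number in $(0,1)$ is an eigenvalue of its Hessian
somewhere.

For small $\varepsilon>0$, let $D$ be the distance to the convex set
$\{\xx\mid x_2\le-\varepsilon\sqrt{1+x_1^2}\}$. Where $D>0$, it is smooth, and
$\nn\defeq\nabla D$ is a unit vector with $|n_1|\le\varepsilon$ and
$0\le1-n_2\le\varepsilon^2$. There, $\nabla^2D=\varkappa\qq\qq^\intercal$, where
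$\qq\perp\nn$ is a unit vector, $\varkappa=1/(D+R)$, and $R$ is the radius of curvature at
the nearest boundary point. Fix a smooth convex function $k$ with $k=0$ on $[0,\infty)$ and
$k'=-2$ on $(-\infty,-1/2]$. Then $1+r+k(r)\ge\max\{1/2,|r|\}$. Define $\rho(\xx)$ as the
root of
\[
r\ \longmapsto\ 1+r+k(r)-D\big(x_1,\,x_2+k(r)\big).
\]
This function tends to $\pm\infty$ as $r\to\pm\infty$, where we use $D(\xx)\ge x_2$. At any
root, we have $D\ge1/2$, and the derivative is
$m\defeq1+k'(1-n_2)\in[1-2\varepsilon^2,1]$. So the root is unique, and $\rho$ is smooth.
Evaluating $\nn,\qq,\varkappa$ at $(x_1,x_2+k(\rho))$, implicit differentiation gives
\[
\nabla\rho=\frac{\nn}{m},\qquad
\dotprod{\qq,\nabla^2\rho\,\qq}=\frac{\varkappa}{m},\qquad
\dotprod{\nn,\nabla^2\rho\,\nn}=\frac{(k')^2\varkappa n_1^2-k''(1-n_2)}{m^3}.
\]

Let $f\defeq\rho^2/2$, so that $\gg=\rho\nn/m$ and
$\HH=\nn\nn^\intercal/m^2+\rho\nabla^2\rho$. Where $\rho>0$, we have $\rho=D-1$ and
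$\Psi=\{1\}$. The hidden eigenvalue $(D-1)/(D+R)$ takes every value in $(0,1)$ along a
normal ray. Where $\rho<0$, we have $\dotprod{\qq,\HH\qq}<0$. Since $|\rho|\varkappa\le1$
and $\rho k''(\rho)$ is bounded, we also have
$\dotprod{\nn,\HH\nn}=1+\mathcal O(\varepsilon^2)\ge1/2$ uniformly. So one eigenvalue is
negative and the other is at least $1/2$. At such points $\Klv_t$ is either $\Span\{\nn\}$
or $\real^2$, and all the claims follow.
\end{example}

\section{Detection Depth: Complexity Analysis}
\label{sec:depth}

Corollary \ref{cor:convex} shows that $t^\star(f)\le d$ for every non-convex $f$. We now
find the sharp bound under a quantitative version of Assumption \ref{assmpt:blanket}.

\begin{assumption}
\label{assmpt:lipschitz}
The Hessian is $\LH$-Lipschitz on $\real^d$ with $\LH>0$, and $\|\HH(\xx)\|\le\Lg$ for all
$\xx$, where $\Lg=\infty$ is allowed.
\end{assumption}

Write $\mu(\xx)\defeq-\lambda_{\min}(\HH(\xx))$. Given a point $\xx_0$ with
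$\mu(\xx_0)>0$, set
\begin{equation}
\label{eq:parameters}
\kappa\defeq\frac{\Lg}{\mu(\xx_0)},\qquad
\Gamma\defeq\frac{\LH\vnorm{\gg(\xx_0)}}{\mu(\xx_0)^2}.
\end{equation}
Replacing $f$ by $\alpha f(\beta\,\cdot)$, with $\alpha,\beta>0$, changes neither these
ratios nor the Krylov subspaces. We may thus normalize $\LH=1$, together with $\mu(\xx)=1$
at any one point where $\mu$ is positive.

\subsection{Upper Bound}

We look for a point at which the gradient has two properties. Its component on the
negative eigenvalues should be at least polynomially small in $\Gamma$. Its component on
the eigenvalues above $\mathcal O(\Gamma\mu)$ should vanish \emph{exactly}, since we have
no bound on these eigenvalues. The next definition, which is invariant under the rescaling
above, encodes the second property.

\begin{definition}[Filtered Point]
Let $K\defeq1000$ and $\gamma>0$. A point $\xx$ is \emph{$\gamma$-filtered} if
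$\mu=\mu(\xx)>0$ and
\[
\gg(\xx)=\varphi\!\left(\frac{\HH(\xx)}{K\gamma\mu}\right)\vv
\qquad\text{for some $\vv$ with }\vnorm{\vv}\le\frac{\gamma\mu^2}{\LH}.
\]
\end{definition}

If $0<\Lambda\le\Lambda'$, then $0\le\varphi(s/\Lambda)\le\varphi(s/\Lambda')$ for all
$s$. So the cutoff can always be raised:
\begin{equation}
\label{eq:raise}
\varphi(\HH/\Lambda)\vv=\varphi(\HH/\Lambda')\vv'
\qquad\text{for some $\vv'$ with }\vnorm{\vv'}\le\vnorm{\vv}.
\end{equation}
We also use the continuous function $\chi(s)\defeq(1-\varphi(s))/s$, with $\chi(0)=0$. It
takes values in $[0,2]$ and vanishes for $s\le0$.

\begin{lemma}
\label{lemma:start}
Under Assumption \ref{assmpt:lipschitz}, let $\bar\gamma=4(1+\Gamma)$. There is a
$\bar\gamma$-filtered point $\xx$ with $\mu(\xx)\ge\mu(\xx_0)/2$.
\end{lemma}
\begin{proof}
Normalize $\LH=\mu(\xx_0)=1$, and let $\Lambda=K\bar\gamma/2$. For $\|\pp\|\le1/2$, the
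vector $\vv(\pp)\defeq\gg(\xx_0+\pp)-\HH(\xx_0+\pp)\pp$ is within $1/8$ of $\gg(\xx_0)$.
Hence $\|\vv(\pp)\|\le\bar\gamma/4$, and the continuous map
\[
\pp\ \longmapsto\ -\Lambda^{-1}\chi\big(\HH(\xx_0+\pp)/\Lambda\big)\vv(\pp)
\]
has values of norm at most $1/K$. By Brouwer's theorem, it has a fixed point $\pp$. At
$\xx=\xx_0+\pp$,
\[
\gg(\xx)=\vv(\pp)+\HH(\xx)\pp=\varphi(\HH(\xx)/\Lambda)\vv(\pp).
\]
Since $\mu(\xx)\ge1/2$, we have $\|\vv(\pp)\|\le\bar\gamma\mu(\xx)^2$ and
$\Lambda\le K\bar\gamma\mu(\xx)$. Now use \eqref{eq:raise}.
\end{proof}

The main step is a robust version of Lemma \ref{lemma:transport}. If negative curvature is
almost hidden near a filtered point, we can move to another filtered point while $\mu$ and
$\|\vv\|$ grow at about the same relative rate. This lowers the ratio $\|\vv\|/\mu^2$.

\begin{lemma}
\label{lemma:dichotomy}
Under Assumption \ref{assmpt:lipschitz}, let $\bar\gamma\ge1$,
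$1/5\le\gamma\le\bar\gamma$, and $T\defeq10^{-7}\bar\gamma^{-3}$. Let $\xx$ be
$\gamma$-filtered, with $\mu=\mu(\xx)$. Denote by $\PP(\zz)$ the spectral projector of
$\HH(\zz)$ for $(-\infty,-\mu/2)$. At least one of the following holds.
\begin{enumerate}[label={\bfseries(\roman*)}]
	\item There is a point $\zz$ with $\Psi(\zz)\subset(-\infty,K\bar\gamma\mu]$ and
	$\|\PP(\zz)\gg(\zz)\|>10^{-13}\bar\gamma^{-4}\|\gg(\zz)\|$.
	\item We have $\gamma'\defeq\gamma/(1+T/2)\ge1/5$, and there is a $\gamma'$-filtered
	point $\xx'$ with $\mu(\xx')\ge\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Normalize $\LH=\mu=1$, and suppose that (i) fails. Set
\[
\Lambda\defeq K\gamma,\qquad \ell\defeq T/200,\qquad \varrho\defeq4\gamma T,\qquad
\FF(\zz)\defeq\varphi(\HH(\zz)/\Lambda).
\]
Quantities without an argument are evaluated at $\xx$. Thus $\gg=\FF\vv$ with
$\|\vv\|\le\gamma$. Since (i) fails,
\begin{equation}
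\label{eq:hidden}
\gg(\zz)=\FF(\zz)\yy\ \text{ and }\ \vnorm{\yy}\le2\gamma
\quad\Longrightarrow\quad
\vnorm{\PP(\zz)\gg(\zz)}\le2\cdot10^{-13}\bar\gamma^{-3}\le10^{-3}\ell .
\end{equation}
Let $\uu$ be a unit vector with $\HH\uu=-\uu$, and define
\[
\ww\defeq\psi(\HH)\gg,\qquad \bb\defeq\HH\psi(\HH)\vv,\qquad
\JJ\defeq\Lambda^{-1}\chi(\HH/\Lambda).
\]
These satisfy
\begin{equation}
\label{eq:identities}
\HH\ww=\FF\bb,\qquad \FF\uu=\uu,\qquad \JJ\uu=\zero,\qquad \HH\JJ=\eye-\FF,\qquad
\vnorm{\JJ}\le\frac{2}{K\gamma}\le0.01 .
\end{equation}
On $[-1,\infty)$, we have $\psi(s)\le3$ and $|s\psi(s)|\le3$. For $s\ge-1/2$, we have
$|s\psi(s)|\le1$. As $\PP\vv=\PP\gg$, it follows from \eqref{eq:hidden} that
$\|\ww\|\le3\gamma$ and $\|\bb\|\le\gamma+3\|\PP\gg\|\le1.01\gamma$.

\medskip\noindent\emph{Step 1: a surface on which \eqref{eq:hidden} applies.}
For $(s,r)\in\mathcal R\defeq[0,T]\times[0,\ell]$ and $\|\ee\|\le\gamma T$, put
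\[
\zz=\xx+s\ww+r\uu+\JJ\ee,\qquad \yy=\vv+s\bb-r\uu-\ee .
\]
Since $\ell\le\gamma T/40$, we have $\|\zz-\xx\|\le\varrho$ and $\|\yy-\vv\|\le\varrho$,
and so $\|\yy\|\le2\gamma$. Let $\nn(\zz)\defeq\gg(\zz)-\gg-\HH\cdot(\zz-\xx)$ be the
Taylor remainder. By \eqref{eq:identities}, $\gg(\zz)=\FF\yy+\ee+\nn(\zz)$. Hence
$\gg(\zz)=\FF(\zz)\yy$ if and only if
\begin{equation}
\label{eq:fixed}
\ee=\Phi(\zz,\yy)\defeq(\FF(\zz)-\FF)\yy-\nn(\zz).
\end{equation}
On the product of the balls of radius $\varrho$ about $\xx$ and $\vv$, \eqref{eq:OL} shows
that $\Phi$ has Lipschitz constant $4/K+\varrho$ in $\zz$, and $2\varrho/\Lambda$ in $\yy$.
Both are at most $1/200$, and $\Phi(\xx,\vv)=\zero$. As a function of $\ee$, the right side
of \eqref{eq:fixed} therefore maps the ball $\|\ee\|\le\gamma T$ into itself, with
Lipschitz constant at most $0.01$. Its fixed point $\ee(s,r)$ vanishes at $(0,0)$, and
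\begin{equation}
\label{eq:e_lip}
\vnorm{\ee(s,r)-\ee(s',r')}\le\frac{4.01\gamma|s-s'|+2|r-r'|}{200\cdot0.99}
\le\frac{\gamma|s-s'|+|r-r'|}{20}.
\end{equation}
From now on, $\zz=\zz(s,r)$ and $\yy=\yy(s,r)$ are taken at this fixed point. Define
\[
\ba(s,r)\defeq(\HH(\zz)+\eye)\uu=(\HH(\zz)-\HH)\uu .
\]
In the variables $s$ and $r$ separately, $\JJ\ee$ has Lipschitz constants $10^{-4}$ and
$10^{-4}/\gamma$. So $\zz$, and hence $\ba$, has Lipschitz constants $4\gamma$ and $2$.
Also, $\ba(0,0)=\zero$ and $\|\ba\|\le\varrho$.

\medskip\noindent\emph{Step 2: an approximate resolvent identity on the surface.}
The function $(1+\lambda)\psi(\lambda)-1$ vanishes for $\lambda\ge-1/2$. On $[-2,-1/2]$, it
equals $(2\lambda+1)^2/\lambda$, which is at most $5$ in absolute value. Put
$\ww(\zz)\defeq\psi(\HH(\zz))\gg(\zz)$. Since $\HH(\zz)\succeq-2\eye$, \eqref{eq:hidden}
gives
\[
\big|\dotprod{\ba,\ww(\zz)}-\dotprod{\uu,\gg(\zz)}\big|\le0.005\,\ell .
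\]
By \eqref{eq:OL} and $\|\nn(\zz)\|\le\varrho^2/2$,
\begin{align*}
\vnorm{\ww(\zz)-\ww}
&\le\vnorm{\psi(\HH(\zz))-\psi(\HH)}\vnorm{\gg(\zz)}
+\vnorm{\psi(\HH)\HH}\vnorm{\zz-\xx}+\vnorm{\psi(\HH)}\vnorm{\nn(\zz)}\\
&\le8\gamma\varrho+3\varrho+\tfrac32\varrho^2\le12\bar\gamma\varrho .
\end{align*}
Moreover, $\JJ\uu=\zero$ implies
$\dotprod{\uu,\gg(\zz)}=\dotprod{\uu,\gg}-s\dotprod{\uu,\ww}-r+\dotprod{\uu,\nn(\zz)}$.
Since $12.5\bar\gamma\varrho^2\le200\bar\gamma^3T^2=0.004\,\ell$, these three relations
yield
\[
\big|\dotprod{\ba(s,r),\ww}-\dotprod{\uu,\gg}+s\dotprod{\uu,\ww}+r\big|\le0.01\,\ell .
\]
Comparing $r=0$ with $r=\ell$, we obtain
\begin{equation}
\label{eq:sides}
\dotprod{\ba(s,0)-\ba(s,\ell),\ww}\ge0.98\,\ell,\qquad0\le s\le T .
\end{equation}

\medskip\noindent\emph{Step 3: the least eigenvalue decreases.}
The Lipschitz function $\dotprod{\uu,\gg(\zz)+\zz}$ has differential
$\dotprod{\ba,\df\zz}$ along the boundary of $\mathcal R$. Integrating around this boundary
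gives
\[
0=\int_0^T\dotprod{\ba(s,0)-\ba(s,\ell),\ww}\df s
+\int_0^\ell\dotprod{\ba(T,r)-\ba(0,r),\uu}\df r
+\oint_{\partial\mathcal R}\dotprod{\ba,\df(\JJ\ee)} .
\]
The first term is at least $0.98\,T\ell$, by \eqref{eq:sides}. The second is at least
$\ell\dotprod{\ba(T,0),\uu}-2\ell^2$. By Lemma \ref{lemma:green}, the third has absolute
value at most $(4\gamma\cdot10^{-4}/\gamma+2\cdot10^{-4})T\ell=6\cdot10^{-4}T\ell$. As
$2\ell=0.01T$, we conclude that $\dotprod{\ba(T,0),\uu}\le-0.9T$. The point
$\xx'\defeq\zz(T,0)$ therefore satisfies
\[
\mu'\defeq\mu(\xx')\ge-\dotprod{\uu,\HH(\xx')\uu}\ge1+0.9T .
\]

\medskip\noindent\emph{Step 4: the new point is filtered.}
We have $\gg(\xx')=\FF(\xx')\yy(T,0)$. By \eqref{eq:e_lip},
\[
\vnorm{\yy(T,0)}\le(1+1.1T)\gamma\le\frac{(1+1.8T)\gamma}{1+T/2}\le\gamma'(\mu')^2 .
\]
Also, $\Lambda\le K\gamma'\mu'$. By \eqref{eq:raise}, the point $\xx'$ is
$\gamma'$-filtered. Finally, $0.9T\le\mu'-1\le\|\xx'-\xx\|\le4\gamma T$. So
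$\gamma\ge0.225$, and hence $\gamma'\ge1/5$.
\end{proof}

\begin{theorem}[Upper Bound on the Detection Depth]
\label{thm:upper}
There is an absolute constant $C$ with the following property. Under Assumption
\ref{assmpt:lipschitz}, if $\mu(\xx_0)>0$ and $\kappa,\Gamma$ are as in
\eqref{eq:parameters}, then
\[
t^\star(f)\le\min\left\{d,\ C\sqrt{\min\{\kappa,1+\Gamma\}}\,\log(2+\Gamma)\right\}.
\]
\end{theorem}
\begin{proof}
Start at the point given by Lemma \ref{lemma:start}, and apply Lemma
\ref{lemma:dichotomy} repeatedly with $\bar\gamma=4(1+\Gamma)$ fixed. Alternative (ii)
divides $\gamma$ by $1+T/2$ and keeps it at least $1/5$, so it can occur only finitely
often. Thus (i) holds for some point $\zz$ and some $\mu\ge\mu(\xx_0)/2$. In particular,
$\gg(\zz)\ne\zero$.

Let $\beta\defeq\min\{2\kappa,K\bar\gamma\}\ge1$ and $\delta\defeq10^{-13}\bar\gamma^{-4}$.
Then $\Psi(\zz)\subset(-\infty,\beta\mu]$. Take $q(s)=C_{t-1}(1-2s/(\beta\mu))$, where
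$C_{t-1}$ is the Chebyshev polynomial of degree $t-1$. We have $|q|\le1$ on
$[0,\beta\mu]$. For $s\le-\mu/2$,
\[
q(s)\ge C_{t-1}(1+1/\beta)\ge\tfrac12\big(1+\beta^{-1/2}\big)^{t-1}
\ge\tfrac12\,2^{(t-1)/\sqrt\beta}.
\]
The vector $\pp=q(\HH(\zz))\gg(\zz)\in\Klv_t(\zz)$ therefore satisfies
\[
\dotprod{\pp,\HH(\zz)\pp}\le\mu\vnorm{\gg(\zz)}^2
\left(\beta-\frac{\delta^2}{8}\,4^{(t-1)/\sqrt\beta}\right).
\]
This is negative once $t-1>\sqrt\beta\,\log_4(8\beta/\delta^2)$. The logarithm is
$\mathcal O(\log(2+\Gamma))$, since $\beta\le K\bar\gamma$. Finally,
$\Klv_t(\zz)\subseteq\Klv_d(\zz)$ gives $t^\star(f)\le d$.
\end{proof}

\subsection{Matching Lower Bound}

Our example is a convex quadratic plus one bump, placed away from the minimizer. The
difficulty is that the bound must hold at \emph{every} point. Moving within the bump can
cancel a fixed fraction of the spectral components of the gradient, and this may speed up
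the Krylov iteration. We shape the bump so that few of the low components can be canceled.
The following lemma shows that such losses are harmless.

\begin{lemma}
\label{lemma:nodes}
Let $\mathcal G\subseteq\{1,\ldots,n\}$. Suppose that, for every $k\le n$, at most
$\frac n{18}(k/n)^{5/2}$ elements of $\{1,\ldots,k\}$ are missing from $\mathcal G$. Then
\[
\prod_{j\in\mathcal G\setminus\{k\}}\frac{j^2}{|j^2-k^2|}\le2
\qquad\text{for all }k\in\mathcal G .
\]
\end{lemma}
\begin{proof}
With no index missing, the product is
\[
\frac{2\,(n!)^2}{(n-k)!\,(n+k)!}=2\prod_{i=1}^k\left(1-\frac k{n+i}\right)
\le2\exp\left(-\frac{k^2}{2n}\right).
\]
Removing an index $j>k$ decreases the product. Removing $j<k$ multiplies it by at most
$k^2/j^2$. If $m$ indices below $k$ are missing, the total factor is thus at most
$(k^m/m!)^2$. The function $\sqrt r\log(8/r)$ is increasing on $(0,1]$, so the hypothesis
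gives $m\log(8n/k)\le k^2\log8/(18n)\le k^2/(8n)$. Using $x^m/m!\le e^x$ with
$x=k^2/(8n)$, we get
\[
\frac{k^m}{m!}\le\left(\frac{8n}k\right)^m\exp\left(\frac{k^2}{8n}\right)
\le\exp\left(\frac{k^2}{4n}\right).\qedhere
\]
\end{proof}

\begin{theorem}[Lower Bound on the Detection Depth]
\label{thm:lower}
There are absolute constants $c,\Gamma_0>0$ with the following property. For all $d\ge2$,
$\kappa\in[4,\infty]$ and $\Gamma\ge\Gamma_0$, there are a function satisfying Assumption
\ref{assmpt:lipschitz} and a point $\xx_0$, with $\mu(\xx_0)>0$ and with these values in
\eqref{eq:parameters}, such that $\Klv_t(\xx)$ contains no NPC direction for any
$\xx\in\real^d$ and any
\[
t\le c\,\min\left\{d,\ \sqrt{\min\{\kappa,\Gamma\}}\,\log\Gamma\right\}.
\]
\end{theorem}
\begin{proof}
\emph{Step 1: construction.} Set
\[
G\defeq\frac\Gamma{48},\quad N\defeq\frac{\log G}{32\pi},\quad
n\defeq\min\left\{d-1,\left\lfloor N\sqrt{\min\{\kappa/2,G/17\}}\right\rfloor\right\},\quad
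\Lambda\defeq\frac{n^2}{N^2},\quad a\defeq\frac G{\sqrt n}.
\]
For large $\Gamma_0$, we have $N\ge1$ and $n\ge1$. We prove the claim for all
$t\le17n/18$, which suffices. We work in $\real^{n+1}$, with coordinates
$x_0,\ldots,x_n$ and unit vectors $\ee_0,\ldots,\ee_n$. The function will not depend on any
further coordinates. For $1\le j\le n$, let
\[
s_j\defeq\frac{j^2}{N^2},\qquad
b_j\defeq\frac{17\Lambda}G\left(\frac jn\right)^{3/4}\le1,\qquad
\BB\defeq\diag(1,b_1,\ldots,b_n).
\]
With $h(\yy)\defeq\frac14\max\{1-\|\yy\|^2,0\}^4$, define
\[
f(\xx)\defeq\frac{x_0^2}2+\sum_{j=1}^n\left(\frac{s_j}2x_j^2+ax_j\right)+h(\BB\xx).
\]
The function $h$ is $C^3$, and its first three derivatives have norms at most $2$, $2$ and
$48$. So we may take $\LH=48$ and $\Lg=\kappa\ge\max\{1,\Lambda\}+2$. Put
\[
\omega\defeq\frac{34N^2\Lambda}{Gn^{3/4}},\qquad \xi\defeq34N^2G^{-1/8}.
\]
From $\sqrt\Lambda\le n\le N\sqrt G$ and $\Lambda\le G$, we obtain
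\begin{equation}
\label{eq:small}
2b_j\le\omega j/N^2,\qquad \omega\sqrt n\le\xi,\qquad 1/a\le\xi .
\end{equation}
We take $\Gamma_0$ so large that $\xi\le1/24$. At the origin, $\|\gg\|=G$, and $\HH$ is
diagonal with entries $-1$ and $s_j-2b_j^2>0$. So the origin has the required parameters.

\medskip\noindent\emph{Step 2: the spectrum.}
Fix $\xx$ with $\HH=\HH(\xx)\not\succ\zero$, as otherwise there is nothing to prove. Then
$\yy=\BB\xx$ has norm less than one. For $1\le j\le n$, we have
$\|(\HH-s_j\eye)\ee_j\|\le2b_j$. So $\HH$ has an eigenvalue $\lambda_j$ with
$|\lambda_j-s_j|\le\min\{2,\omega j/N^2\}$. It follows that
\begin{equation}
\label{eq:separation}
\frac{s_j}2\le\lambda_j\le s_j+2,\qquad
|\lambda_j-\lambda_k|\ge\frac{|j^2-k^2|}{N^2}\left(1-\frac\omega{|j-k|}\right)
\quad(j\ne k).
\end{equation}
These $n$ eigenvalues are positive and distinct. The remaining one, $\lambda_0$, thus lies
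in $[-2,0]$. Let $\uu_0,\ldots,\uu_n$ be corresponding unit eigenvectors.

Every eigenvalue other than $\lambda_j$ is at distance at least $j/N^2$ from $s_j$. So the
component of $\ee_j$ orthogonal to $\uu_j$ has norm at most $\omega$, and we can choose
signs such that $\|\uu_j-\ee_j\|\le2\omega$ for $j\ge1$. Also,
$|\dotprod{\uu_0,\ee_j}|\le2b_j/s_j\le\omega/j$. The last $n$ coordinates of $\uu_0$
therefore have norm at most $2\omega$.

\medskip\noindent\emph{Step 3: the gradient.}
For $j\ge1$, the $j$th coordinate of $\gg=\gg(\xx)$ is $a+s_jx_j+b_j\partial_jh(\yy)$,
where $s_jx_j=\frac G{17}(j/n)^{5/4}y_j$. The zeroth coordinate is at most $3$ in absolute
value, and $\|\gg\|\le G+G/17+3\le2a\sqrt n$. Let
$\mathcal G\defeq\{1\le j\le n\mid|s_jx_j|\le a/4\}$. An index $j\le k$ outside
$\mathcal G$ has $y_j^2>\frac{18}n(n/k)^{5/2}$. As $\|\yy\|<1$, Lemma \ref{lemma:nodes}
applies to $\mathcal G$, and $|\mathcal G|\ge17n/18$. By Step 2 and \eqref{eq:small},
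\begin{equation}
\label{eq:weights}
|\dotprod{\uu_0,\gg}|\le3+4\xi a\le7\xi a,\qquad
\dotprod{\uu_k,\gg}\ge\frac{3a}4-2-4\xi a\ge\frac a2\quad(k\in\mathcal G).
\end{equation}

\medskip\noindent\emph{Step 4: interpolation.}
Let $L_k$, for $k\in\mathcal G$, be the Lagrange basis polynomials for the nodes
$\{\lambda_j\}_{j\in\mathcal G}$. By \eqref{eq:separation} and Lemma \ref{lemma:nodes},
\[
|L_k(\lambda_0)|=\prod_{j\in\mathcal G\setminus\{k\}}
\frac{\lambda_j-\lambda_0}{|\lambda_j-\lambda_k|}
\le2\prod_{j\ge1}\left(1+\frac{4N^2}{j^2}\right)
\prod_{j\in\mathcal G\setminus\{k\}}\left(1-\frac\omega{|j-k|}\right)^{-1}
\le4e^{2\pi N}.
\]
Here the infinite product equals $\sinh(2\pi N)/(2\pi N)$, and the last product is at most
$\exp(4\omega\sum_{i\le n}1/i)\le e^{8\xi}\le2$.

Let $t\le|\mathcal G|$, and let $\pp=q(\HH)\gg$ be a nonzero element of $\Klv_t(\xx)$, with
$\deg q<t$. Then $S\defeq\sum_{k\in\mathcal G}\lambda_kq(\lambda_k)^2>0$. Since
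$\sum_{k\in\mathcal G}1/\lambda_k\le4N^2$, Lagrange interpolation and the Cauchy--Schwarz
inequality give $q(\lambda_0)^2\le64N^2e^{4\pi N}S=64N^2G^{1/8}S$. With \eqref{eq:weights},
\[
\dotprod{\pp,\HH\pp}\ge\frac{a^2}4S-2(7\xi a)^2q(\lambda_0)^2
\ge a^2S\left(\frac14-6272\,\xi^2N^2G^{1/8}\right).
\]
Finally, $\xi^2N^2G^{1/8}=34^2N^6G^{-1/8}\to0$ as $G\to\infty$. So the right side is
positive if $\Gamma_0$ is large enough.
\end{proof}

The two bounds give the exact rate at which tests of finite depth approach convexity. The
natural unit is $\sqrt{\LH\|\gg\|}$, the curvature tolerance in the second-order optimality
measure of Nesterov and Polyak \cite{nesterov2006}.

\begin{corollary}[Convexity at Finite Depth]
\label{cor:rate}
There are absolute constants $C',c',t_0>0$ such that the following holds for $t\ge t_0$.
Suppose $f$ has an $\LH$-Lipschitz Hessian, and no $\Klv_t(\xx)$, $\xx\in\real^d$, contains
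a direction of negative curvature. Then
\[
\lambda_{\min}(\HH(\xx))\ge-C'\,\frac{\log t}t\,\sqrt{\LH\vnorm{\gg(\xx)}}
\qquad\text{for all }\xx\in\real^d .
\]
With $c'$ in place of $C'$, the statement fails for some $f$ in dimension $\mathcal O(t)$.
\end{corollary}
\begin{proof}
At any point with $\mu(\xx)>0$, Theorem \ref{thm:upper} gives
$t<C\sqrt{1+\Gamma}\log(2+\Gamma)$. For large $t$, this forces
$\sqrt\Gamma\ge t/(C'\log t)$. The inequality follows, since
$\mu(\xx)=\sqrt{\LH\|\gg(\xx)\|/\Gamma}$. For the second claim, apply Theorem
\ref{thm:lower}, where we may assume $c\le1$, with $d=\lceil t/c\rceil$ and
$\kappa=\Gamma=(t/(c\log t))^2$. For large $t$, we have $\log\Gamma\ge\log t$. So the
hypothesis holds, while $\mu(\xx_0)=c\,(\log t/t)\sqrt{\LH\|\gg(\xx_0)\|}$. Take $c'=c/2$.
\end{proof}

\section{Conclusions}
\label{sec:conc}

At one point, the $\gg$-relevant eigenvalues say nothing about the rest of the spectrum.
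Taken over all points, they determine its range. Convexity, smoothness and, up to constant
directions, strong convexity are thus properties of the Krylov subspaces that Newton-type
methods explore. For functions with a Lipschitz Hessian, we determined up to absolute
constants how deep these subspaces must be to expose non-convexity. The worst case over all
dimensions and Hessian norms has order $\sqrt\Gamma\log\Gamma$.

These results are structural. Theorem \ref{thm:upper} shows that a revealing point exists,
but does not give an efficient way to find it, and we have not optimized the constants. Our
proofs also rely on Lipschitz continuity of the Hessian. We do not know whether Theorem
\ref{thm:local} holds for all $C^2$ functions.

\appendix
\section{Auxiliary Results}
\label{sec:tools}

The first lemma is the standard Fourier argument for operator Lipschitz functions; see
\cite{aleksandrov2016}. It uses P\'olya's criterion \cite[Chapter XV]{feller1971}: if
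$k:[0,\infty)\to[0,\infty)$ is continuous, convex and tends to zero, then
$k(|s|)=\int e^{is\tau}\,\df m(\tau)$ for a nonnegative measure $m$ of mass $k(0)$.

\begin{lemma}
\label{lemma:OL}
Let $k$ be as above, and let $\phi:\real\to\real$ satisfy $\phi'(s)=-k(|s-s_0|)$. Then
$\|\phi(\bA)-\phi(\BB)\|\le k(0)\|\bA-\BB\|$ for all symmetric $\bA$ and $\BB$ of the same
size.
\end{lemma}
\begin{proof}
Integrating P\'olya's representation gives
\[
\phi(s)=\phi(s_0)-\int\frac{e^{i(s-s_0)\tau}-1}{i\tau}\,\df m(\tau),
\]
where the integrand is read as $s-s_0$ at $\tau=0$. By Duhamel's formula,
$\|e^{i\tau\bA}-e^{i\tau\BB}\|\le|\tau|\,\|\bA-\BB\|$, and the claim follows.
\end{proof}

To obtain \eqref{eq:OL}, take $s_0=-1/2$ and $k(s)=(s+1/2)^{-2}$ for $\psi$. For $\varphi$,
take $s_0=1/2$ and $k(s)=\max\{2-4s,0\}$.

\begin{lemma}
\label{lemma:green}
Let $\mathcal R=[0,T]\times[0,\ell]$. Suppose that $\ba,\cc:\mathcal R\to\real^d$ are
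Lipschitz in the two variables separately, with constants $(\alpha_1,\alpha_2)$ and
$(\beta_1,\beta_2)$, respectively. Then
\[
\left|\oint_{\partial\mathcal R}\dotprod{\ba,\df\cc}\right|
\le(\alpha_1\beta_2+\alpha_2\beta_1)\,T\ell .
\]
\end{lemma}
\begin{proof}
For smooth maps, Green's theorem turns the integral into
$\iint_{\mathcal R}(\dotprod{\partial_1\ba,\partial_2\cc}
-\dotprod{\partial_2\ba,\partial_1\cc})$, and the bound follows. In general, extend both
maps to $\real^2$ by composing with the projection onto $\mathcal R$, and mollify. This
preserves the four constants, and gives smooth maps $\ba_\varepsilon\to\ba$ and
$\cc_\varepsilon\to\cc$, with uniform convergence. After integration by parts, the two
boundary integrals differ by
$\oint\dotprod{\ba_\varepsilon-\ba,\df\cc_\varepsilon}
-\oint\dotprod{\cc_\varepsilon-\cc,\df\ba}$, which tends to zero.
\end{proof}

\begin{thebibliography}{99}

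\bibitem{aleksandrov2016} A.~B. Aleksandrov and V.~V. Peller. Operator Lipschitz functions.
\emph{Russian Mathematical Surveys}, 71(4):605--702, 2016.

\bibitem{boumal2026} N.~Boumal, C.~Criscitiello, and Q.~Rebjock. Smooth, globally
Polyak--\L{}ojasiewicz functions are nonlinear least-squares. arXiv:2604.07972, 2026.

\bibitem{caffarelli2010} L.~A. Caffarelli and M.~G. Crandall. Distance functions and almost
global solutions of eikonal equations. \emph{Communications in Partial Differential
Equations}, 35(3):391--414, 2010.

\bibitem{feller1971} W.~Feller. \emph{An Introduction to Probability Theory and Its
Applications}, volume II. Wiley, second edition, 1971.

\bibitem{hartman1959} P.~Hartman and L.~Nirenberg. On spherical image maps whose Jacobians
do not change sign. \emph{American Journal of Mathematics}, 81(4):901--920, 1959.

\bibitem{kuczynski1992} J.~Kuczy\'nski and H.~Wo\'zniakowski. Estimating the largest
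eigenvalue by the power and Lanczos algorithms with a random start. \emph{SIAM Journal on
Matrix Analysis and Applications}, 13(4):1094--1122, 1992.

\bibitem{liu2022minres} Y.~Liu and F.~Roosta. MINRES: From negative curvature detection to
monotonicity properties. \emph{SIAM Journal on Optimization}, 32(4):2636--2661, 2022.

\bibitem{liu2022newton} Y.~Liu and F.~Roosta. A Newton-MR algorithm with complexity
guarantees for nonconvex smooth unconstrained optimization. arXiv:2208.07095, 2022.

\bibitem{more1983} J.~J. Mor\'e and D.~C. Sorensen. Computing a trust region step.
\emph{SIAM Journal on Scientific and Statistical Computing}, 4(3):553--572, 1983.

\bibitem{nesterov2006} Yu.~Nesterov and B.~T. Polyak. Cubic regularization of Newton method
and its global performance. \emph{Mathematical Programming}, 108(1):177--205, 2006.

\bibitem{paige1975} C.~C. Paige and M.~A. Saunders. Solution of sparse indefinite systems
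of linear equations. \emph{SIAM Journal on Numerical Analysis}, 12(4):617--629, 1975.

\bibitem{rebjock2023} Q.~Rebjock and N.~Boumal. Fast convergence to non-isolated minima:
four equivalent conditions for $C^2$ functions. arXiv:2303.00096, 2023.

\bibitem{royer2020} C.~W. Royer, M.~O'Neill, and S.~J. Wright. A Newton-CG algorithm with
complexity guarantees for smooth unconstrained optimization. \emph{Mathematical
Programming}, 180:451--488, 2020.

\bibitem{smee2025} O.~Smee, F.~Roosta, and S.~J. Wright. First-ish order methods:
Hessian-aware scalings of gradient descent. arXiv:2502.03701, 2025.

\bibitem{wang1987} Q.-M. Wang. Isoparametric functions on Riemannian manifolds. I.
\emph{Mathematische Annalen}, 277:639--646, 1987.

\bibitem{zeng2026} H.~Zeng, Y.~Liu, W.~Ouyang, and A.~Milzarek. A MINRES-based linesearch
algorithm for nonconvex optimization with non-positive curvature detection.
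arXiv:2601.01575, 2026.

\end{thebibliography}

\end{document}
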